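# Dynamic Choice of Test Fidelity Is PSPACE-Complete for Heterogeneous Gaussian Prototypes

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem Definition:** A firm tests prototypes one at a time and picks the fidelity of each test after seeing the earlier results. With fixed fidelities, a reservation price policy is optimal. We ask whether any comparably simple rule survives when fidelity is a decision. **Methodology and Results:** We use the model of Bhaskaran and Erat (2024), with independent normal values, normal noise and at most one evaluation per prototype. Prototypes differ in mean and variance, and they share one finite list of fidelities and fees. We prove that determining the optimal profit, to a precision specified in binary, is PSPACE-complete. Finding the optimal first evaluation is PSPACE-hard. If fidelities must be planned in advance, the problem is NP-complete. Neither version has a fully polynomial approximation scheme unless P = NP. The hardness results persist when each prototype is limited to at most two fidelities of its own. **Managerial Insights:** Reservation prices still tell the firm when to stop. Under standard complexity assumptions, no efficient rule always tells it what to test next. These are worst-case results that use widely dispersed parameters, and they leave room for good approximate rules.

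**Keywords:** prototyping, test fidelity, Pandora's box, computational complexity

## 1 Introduction

A development team that can buy cheap, rough tests or expensive, accurate ones makes three decisions in every cycle: whether to continue, which design to test, and how accurately to test it. Bhaskaran and Erat (2024) solve the first two when the third is given. Each prototype receives a reservation price adjusted for the noise in its test, and the rule of Weitzman (1979) applies.

They then let the firm choose fidelity as results arrive. They describe that problem as intractable to characterize and analyze the case of two prototypes. There are reasons to hope that a general solution has simply not been found yet. The prototypes are independent, every distribution is normal, and past measurements matter only through the best estimate so far. We show that, under standard complexity assumptions, no tractable general solution exists.

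### Testing a Long Shot: An Illustrative Example

Consider a radical design whose value, relative to the existing product, has mean $-1$ and standard deviation $2$. A test whose noise has standard deviation $4$ makes the design look worth launching with probability about $0.13$. With noise of standard deviation $1$, that probability is about $0.29$.

If the stakes on this design are large, a favorable result effectively ends the search. Its fidelity therefore sets the chance that any other design is ever tested. The right fidelity depends on the value of the designs held in reserve, and the right designs to hold in reserve depend on the fidelities they would receive later. This raises two questions:

1. Can the optimal next evaluation be found by an index, or by any other efficient calculation?
2. How much of the difficulty comes from choosing fidelities at all, and how much from choosing them adaptively?

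Our main result answers the first question. The dynamic problem is PSPACE-complete, so it is as hard as any problem that can be solved with polynomial memory (Theorem 1). The proof stays within the normal model and uses one fee schedule for all prototypes. Each prototype is specified only by its mean and variance.

Our second result locates the difficulty. Planning the fidelities in advance is NP-complete (Theorem 2). Unless NP = PSPACE, adaptivity therefore makes the problem strictly harder. We also show that unlimited computation before testing begins is unlikely to help, because a highly accurate policy need not have a short description (Proposition 2).

We review related work in §2 and state the model in §3. The main theorem is in §4. Planned fidelity, approximation and the size of policies are treated in §5, and §6 concludes.

## 2 Review of Related Literature

### 2.1 Testing and fidelity in product development

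Dahan and Mendelson (2001) study how many concepts to test. Loch et al. (2001) compare parallel and sequential testing when tests are imperfect. Thomke and Bell (2001) study the timing and fidelity of tests, and Erat and Kavadias (2008) allow learning across designs. The model and the question of this article come from Bhaskaran and Erat (2024). Our planned and dynamic problems are those of their §4.2 and §5.1, with any number of heterogeneous prototypes.

### 2.2 Search theory and complexity

The closest hardness result we know concerns search with nonobligatory inspection (Doval, 2018). That problem amounts to a choice between a perfect test and a free, uninformative one. Fu et al. (2023) prove it NP-hard for discrete distributions. Its optimal policies nevertheless have a short description, which places it in NP, and it has a polynomial-time approximation scheme (Guha et al., 2008; Beyhaghi and Cai, 2023; Fu et al., 2023).

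More general models give each alternative its own decision process (Whittle, 1980; Chawla et al., 2024; Bowers et al., 2025). In those models, fixing each alternative's local decisions in advance retains at least a fraction $1-1/e$ of the optimal profit (Chawla et al., 2025).

PSPACE-hardness is known for games against nature (Papadimitriou, 1985), for partially observed decision processes and restless bandits (Papadimitriou and Tsitsiklis, 1987, 1999), and for variants of stochastic knapsack (Dean et al., 2004). Those reductions can tailor transitions or distributions to a logical formula. Ours has only independent normal variables to work with.

We borrow three ideas. Replacing an adversary by chance is due to Papadimitriou (1985). Our starting problem is a version of quantified subset sum (see Travers, 2006). Encoding an exact numerical target through the curvature of a product of failure probabilities appears in the NP-hardness proof of Agrawal et al. (2020) for ordering in optimal stopping.

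## 3 Model of Search with a Choice of Fidelity

There are $N$ prototypes with independent values $P_i\sim\mathcal N(\mu_i,\sigma_i^2)$. The firm has a finite list of fidelities $\tau>0$. Their fees $w(\tau)>0$ are increasing in $\tau$ and are the same for every prototype.

Evaluating prototype $i$ at fidelity $\tau$ reveals $P_i$ plus independent normal noise of variance $1/\tau^2$. The resulting posterior mean is
$$X_i(\tau)=\mu_i+s_i(\tau)Z_i,\qquad s_i(\tau)=\frac{\sigma_i^2}{\sqrt{\sigma_i^2+1/\tau^2}},$$
where the $Z_i$ are independent standard normals. Each prototype can be evaluated at most once. On stopping, the firm launches an evaluated prototype or takes an outside option worth $0$.

Let $S$ be the set of untested prototypes and $v\ge0$ the best available posterior mean, counting the outside option. The optimal expected profit from this point satisfies
$$V(S,v)=\max\Big\{v,\ \max_{i\in S,\tau}Q(S,v;i,\tau)\Big\},\qquad Q(S,v;i,\tau)=-w(\tau)+E\,V\big(S\setminus\{i\},\max\{v,X_i(\tau)\}\big).\tag{1}$$

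Write $V^{\rm dyn}=V(\{1,\dots,N\},0)$. Let $V^{\rm plan}$ be the optimal profit when every prototype must be assigned a fidelity before testing starts, with order and stopping still adaptive.

Define the one-step gain
$$g_i(\tau,v)=E(X_i(\tau)-v)^+-w(\tau).$$
Its unique zero in $v$ is the reservation price $R_i(\tau)$. The following elementary fact records the part of Weitzman's rule that survives.

**Proposition 1.** *Stopping is optimal at $(S,v)$ if and only if $v\ge R_i(\tau)$ for all $i\in S$ and all $\tau$. An evaluation with $g_i(\tau,v)<0$ falls short of the optimum by at least $|g_i(\tau,v)|$.*

Proofs appear in the Technical Appendix.

An *instance* lists the numbers $\mu_i,\sigma_i^2,\tau,w(\tau)$ as rationals in binary. Profits are real numbers, so we pose the decision problems with a tolerance. In **Dynamic Fidelity**, we are given an instance and rationals $\alpha>\beta$. We are promised that $V^{\rm dyn}\ge\alpha$ or $V^{\rm dyn}\le\beta$, and must decide which. **Planned Fidelity** is the same question for $V^{\rm plan}$.

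## 4 Complexity of the Optimal Experimentation Policy

**Theorem 1.** *In the model of §3:*

*(i) Dynamic Fidelity is PSPACE-complete.*

*(ii) Finding the optimal first evaluation is PSPACE-hard. This holds even if it is known to be one of two given evaluations, and every other first move loses at least a given positive rational amount.*

*Both hardness statements also hold when each prototype is restricted to at most two of the listed fidelities, which may differ across prototypes.*

The proof makes the firm play a game. The firm and an adversary choose bits $x_1,\dots,x_n$ in a prescribed order, and the firm wins if $\sum_k a_kx_k$ equals a target. Three features of the search model reproduce this game.

First, long shots behave like gambles. Evaluating a prototype with a very negative mean and very large stakes either ends the search or leaves $v$ unchanged. The fidelity determines the probability of ending, and the fee determines the effective prize. If prototypes have very different scales, one fee schedule gives each of them its own pair of worthwhile fidelities.

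Second, the untested prototypes serve as memory. We arrange long shots in pairs, so that the firm wants to test one member of each pair early and keep the other for the end. The members kept in reserve record the bits. The resulting profit is largest when the recorded sum equals the target.

Third, small prototypes play the adversary. Their measurements tip the choice within certain pairs. Each fee is low enough to pay just before the corresponding choice and too high to pay any sooner. The firm therefore learns the adversary's moves one at a time, although the model would let it see them all at the start.

## 5 Extensions

### 5.1 Planned fidelity and approximation

A fully polynomial approximation scheme computes a value to within a factor $1\pm\eta$ in time polynomial in the input length and $1/\eta$. The profit gaps in Theorem 1 are exponentially small, so that theorem does not exclude such a scheme. A second use of the same construction does.

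**Theorem 2.** *In the model of §3, Planned Fidelity is NP-complete. Unless P = NP, neither $V^{\rm plan}$ nor $V^{\rm dyn}$ has a fully polynomial approximation scheme. These statements also hold when each prototype is restricted to at most two of the listed fidelities.*

### 5.2 The size of a good policy

A good plan may be hard to find, but it can be written down as one fidelity and one reservation price per prototype. One might hope that a good dynamic policy can likewise be stored in a modest table.

Call a policy *$m$-compact* if its evaluation and launch decisions are computed by a Boolean circuit with at most $m$ gates. The circuit reads the history of evaluations. Each measurement is reported by its cell in the partition of the real line at the multiples of $2^{-m}$ in $[-2^m,2^m]$.

**Proposition 2.** *Suppose that, for every instance and every $\ell$, some $m$-compact policy is within $2^{-\ell}$ of optimal, with $m$ polynomial in $\ell$ and the input length. Then $\mathrm{PSPACE}=\mathrm{NP}^{\#\mathrm P}$.*

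This equality would collapse the counting hierarchy. The hypothesis places no limit on the time spent finding the circuit.

## 6 Discussion & Conclusions

Table 1 summarizes how the timing of the fidelity decision changes the firm's problem.

| Fidelity is | When to stop | Determining the optimal profit |
|---|---|---|
| Given | Reservation prices | Polynomial time |
| Planned in advance | Reservation prices | NP-complete |
| Chosen dynamically | Reservation prices | PSPACE-complete |

*Table 1: Three versions of search among heterogeneous normal prototypes*

The difficulty that Bhaskaran and Erat (2024) met beyond two prototypes is thus a property of their model. Assuming independence and normality does not remove it. A tractable exact theory needs further restrictions, and for general portfolios the reasonable goal is a rule with a proven bound on its loss.

Our instances have exponentially dispersed parameters and a specially constructed fee schedule. We do not prove hardness for identical prototypes, for linear fees, or for two fidelities shared by all prototypes. Nor do the results exclude efficient policies within any fixed percentage of the optimum.

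# Technical Appendix

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function.

## Proof of Proposition 1

Induction in (1) shows that $V(S,\cdot)$ is nondecreasing and 1-Lipschitz. Also $V(S\setminus\{i\},v)\le V(S,v)$. Hence
$$Q(S,v;i,\tau)\le V(S\setminus\{i\},v)+g_i(\tau,v)\le V(S,v)+g_i(\tau,v).$$
This gives the second statement. If all gains at $v$ are nonpositive, the first inequality and induction on $S$ give $V(S,v)=v$. If some gain is positive, making that evaluation and then stopping earns more than $v$. The gains are strictly decreasing in $v$, so the first statement follows. ■

The argument also applies when prototypes are restricted to subsets of the fidelities. We use two further facts.

*Stability.* Suppose each fee changes by at most $e$, and each $X_i(\tau)$ changes by at most $e$ in $L^1$. By the Lipschitz property and induction, every $V$ and $Q$ changes by at most $2Ne$.

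*Numerics.* On $[-\ell,\ell]$, Maclaurin polynomials of degree $O(\ell^2)$ approximate $\phi$ and $\Phi$ within $2^{-\ell}$. Outside that interval, constants do. Consider a one-dimensional integral of a product of polynomially many shifted, scaled or truncated copies of these functions, possibly times the variable of integration. Replacing each factor by a piecewise polynomial computes the integral to $\ell$ bits in polynomial time. Normal quantiles can be computed by bisection.

## Proof of Theorem 1

For membership in PSPACE, round each $Z_i$ to a multiple of $2^{-\ell}$ in $[-\ell,\ell]$. By stability, a polynomially large $\ell$ changes $V^{\rm dyn}$ by less than $(\alpha-\beta)/4$. Now evaluate (1) depth first. The depth is at most $N$, and each level stores a counter, a partial sum and a running maximum to polynomially many bits.

We prove hardness in five steps.

### Step 1: An auxiliary problem

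The auxiliary problem has two kinds of boxes, each usable once.

A *gamble box* offers two gambles $(p,z)$, of which at most one may be played. With probability $p$ the search ends and the firm receives the prize $z$ in place of $v$. Otherwise nothing changes.

A *signal box* $k$ has a scale $\kappa_k\in(0,1]$ and holds $Y_k=\kappa_k\min\{Z_k^+,C\}$, where $C$ is a cap. Signals share a finite list of levels $\tau\in[1,2]$ with increasing fees in $(0,1]$. Reading signal $k$ at level $\tau$ costs its fee and replaces $v$ by $\max\{v,\tau Y_k\}$. We require $2\kappa_kC\le1$.

The firm starts with $v=0$ and may stop at any time to receive $v$.

**Claim 1.** *Consider an auxiliary problem with $N$ boxes whose data can be computed to $\ell$ bits in polynomial time. Let $\theta\le1/(100N)$ be a positive rational such that:*

- *all gamble probabilities lie in $[\theta,1/3]$, and the two in each box differ by at least $\theta$;*
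- *all prizes lie in $[0,1/\theta]$;*
- *signal fees are at least $\theta$, and distinct signal levels, and their fees, differ by at least $\theta$.*

*In time polynomial in the input length and $\log(1/\theta)$, one can construct an instance of §3 with one prototype per box and one designated evaluation per auxiliary move, with the following properties.*

*(a) The two optimal profits differ by at most $\theta+Ne^{-C^2/2}$. So do the optimal profits conditional on corresponding first moves. This remains true if both problems are restricted to the same subset of designated moves.*

*(b) Every non-designated first evaluation loses at least $\theta/4$.*

*Proof.* We first allow real parameters and standard deviations of the form $s_i(\tau)=\kappa_i\tau$. A signal becomes a prototype with mean $0$ and its given scale. The signal levels and fees are put on the common list and are designated for every signal.

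Let $\Lambda=\theta^{-10}$ and number the gamble boxes $i=1,2,\dots$. Box $i$ becomes a prototype with mean $-\Lambda^{2i}$ and scale $\Lambda^i$. For each of its gambles $(p,z)$, put
$$u=\Phi^{-1}(1-p),\qquad h(p)=E(Z-u)^+/u,$$
and add the designated level and fee
$$\tau=\Lambda^i/u,\qquad w(\tau)=\Lambda^{2i}h(p)-pz .$$
At this level $X=s(Z-u)$ with $s=\Lambda^{2i}/u$. Therefore
$$\Pr(X>0)=p,\qquad w(\tau)=EX^+-pz.\tag{A.1}$$

*The fees are increasing.* Differentiation gives $h'(p)=1/u^2$, and Chebyshev's inequality gives $1/u^2\ge2p$. Thus $\theta^2\le h(p)\le1$ and $\theta\le1/u\le3$. The levels of box $i$ lie in $[\theta\Lambda^i,3\Lambda^i]$, and its fees lie in $[\theta^2\Lambda^{2i}/2,\Lambda^{2i}]$. These ranges are disjoint, increase with $i$, and lie above those of the signals. Within a box, the larger probability has the higher level, and its fee is higher by at least $\Lambda^{2i}\theta^2-1/\theta$. So $w$ is increasing, and consecutive levels and fees differ by at least $\theta$.

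*Non-designated evaluations are useless.* Give all signals the index $0$. Suppose a prototype of index $i$ is evaluated at a level belonging to index $j\ne i$. If $j>i$, then $EX^+\le3\Lambda^{i+j}\le3\Lambda^{2j-1}$, which is less than half the fee. If $j<i$, then $|\mu_i|/s\ge\Lambda/3$, so
$$EX^+\le3\Lambda^{2N}e^{-\Lambda^2/18}\le\theta/2 .$$
In both cases the gain is at most $-\theta/2$ for all $v\ge0$. By Proposition 1, deleting these evaluations changes no value.

*A large success ends the search.* Let $\bar v=2/\theta$. A designated gamble has $s\ge\theta\Lambda^2$, so $\Pr(0<X<\bar v)\le\bar v/s\le p/2$. By (A.1), its gain at $\bar v$ is
$$pz-E\min\{X^+,\bar v\}\le p/\theta-\bar vp/2=0.$$
For a signal, $E(X-\bar v)^+\le EX^2/(4\bar v)\le\theta/2$, which is below the fee. Hence $V(S,v)=v$ for all $v\ge\bar v$.

*Comparison of the recursions.* Fix $v\in[0,1]$ and write $S'=S\setminus\{i\}$. For a designated gamble, (A.1) gives
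$$Q(S,v;i,\tau)=pz+(1-p)V(S',v)+E\big[V(S',\max\{v,X\})-X;\ X>0\big].$$
The last integrand vanishes for $X\ge\bar v$ and lies in $[0,\bar v]$ otherwise. Its expectation is therefore at most $\bar v^2/s\le\theta^2$. The first two terms are the auxiliary recursion for a gamble.

For a signal, imposing the cap changes $Q$ by at most $2E(Z-C)^+\le e^{-C^2/2}$, and the capped reading keeps $v$ in $[0,1]$. Induction on $S$ bounds the total discrepancy by $N(\theta^2+e^{-C^2/2})$, for any subset of designated moves.

*Passing to the model of §3.* For a small $\zeta>0$, give a prototype of scale $\kappa$ the variance $\sigma^2=\kappa/\zeta$. Replace every level $\tau$ by $\zeta\tau$ and keep its fee. The standard deviation of the posterior mean becomes $\kappa\tau/\sqrt{1+\zeta\kappa\tau^2}$, which is within $\zeta\kappa^2\tau^3$ of $\kappa\tau$. Choose $\zeta$, and round all data to rationals, so that means, standard deviations and fees move by at most $\theta^4$ and the order of levels is preserved. Polynomially many bits suffice. Stability gives (a). Non-designated gains stay below $-\theta/4$, which gives (b). ■

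### Step 2: A ladder of gambles

The value of a sequence of gambles with *fallback* $y$ is the expected payoff from playing them until the first success, with payoff $y$ if all fail.

Take rungs $1,\dots,H$ with nonnegative integer targets $B_r$. Each box $i$ has a positive integer weight $b_i$ and two distinct permitted rungs. Assume $\sum_ib_i=\sum_rB_r=W$. Set
$$\nu=\frac1{4W},\qquad A_r^*=\sum_{r'\ge r}\frac{\nu B_{r'}}{r'},\qquad D=e^{-A_1^*},\qquad z_r=D\sum_{r'\le r}e^{A_{r'}^*}.$$
On rung $r$, box $i$ offers the gamble with prize $z_r$ and failure probability $e^{-\nu b_i/r}$.

Note that $z_1=1$ and $3/4\le z_r-z_{r-1}\le1$, where $z_0=0$. Every success probability lies in $[3\nu/(4H),1/4]$. In any sequence, all gambles fail with probability at least $3/4$.

Call a sequence *regular* if it uses every box, visits the rungs in nonincreasing order, and places total weight $B_r$ on each rung $r$. Let $V^*=z_H-DH$. Let $\psi(d)=e^{-d}-1+d$, so that $\psi(d)\ge d^2/3$ for $|d|\le1/4$.

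**Claim 2.** *With fallback $0$, every regular sequence has value $V^*$. Every other sequence has value at most $V^*-\nu^2/(4H^2)$.*

*Proof.* Appending an unused box gains at least $9\nu/(16H)$. If adjacent gambles $(p,z)$ and $(p',z')$ have $z<z'$, exchanging them gains at least $\frac34pp'(z'-z)\ge\nu^2/(4H^2)$. It is therefore enough to treat complete, sorted sequences.

For such a sequence, let $A_r$ be the sum of $\nu b_i/r'$ over the boxes placed on rungs $r'\ge r$. Then $\sum_rA_r=\nu W=\sum_rA_r^*$. The value is
$$\sum_r(z_r-z_{r-1})(1-e^{-A_r})=z_H-D\sum_re^{-(A_r-A_r^*)}=V^*-D\sum_r\psi(A_r-A_r^*).$$
If all targets are met, the last sum is zero. Otherwise, at the highest rung whose target is missed, $\nu/H\le|A_r-A_r^*|\le1/4$. ■

### Step 3: The game and its encoding

A *subset-sum game* consists of positive integers $a_1,\dots,a_n$, an integer target $T$, and a set $U\subseteq\{1,\dots,n\}$. Bits $x_1,\dots,x_n$ are chosen in order. The adversary chooses $x_k$ for $k\in U$, and the firm chooses the others. The firm wins if $a\cdot x=T$. We may assume $n\ge2$ and $0\le T\le\bar a=\sum_ka_k$.

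We recall why deciding the winner is PSPACE-hard. Truth of a quantified formula in prenex 3-CNF is PSPACE-complete (Stockmeyer and Meyer, 1973). Use decimal numbers with one digit per variable and one per clause.

For each variable, in quantifier order, list a number for its positive literal and then one for its negative literal. Each has a $1$ in the variable's digit and in the digits of the clauses containing that literal. The first is decided by the owner of the quantifier and the second by the firm. At the end, give the firm two numbers per clause, each with a single $1$ in that clause's digit. The target has $1$ in every variable digit and $3$ in every clause digit.

No carries occur, so the firm wins exactly when the formula is true. If the first variable is existential, the winning values of $x_1$ are the winning values of that variable.

*The underlying ladder.* Let $H=n+1$. For each $k$, create boxes $(k,0)$ and $(k,1)$ of weight $a_k$. Each may be played *early*, on rung $n+2-k$, or *late*, on rung $1$. Rung $n+2-k$ has target $a_k$, and rung $1$ has target $\bar a$. Thus $\nu=1/(8\bar a)$. A regular sequence plays some box $(k,x_k)$ early for $k=1,\dots,n$, and then plays the remaining boxes late in any order.

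Let $d_k$ be the failure probability of the $k$th early gamble, and let $e_k$ be its success probability times its prize. Put $\pi_k=d_1\cdots d_k$, with $\pi_0=1$. Let $W_k(y)$ be the value of what follows the $k$th gamble in a regular sequence with fallback $y$:
$$W_n(y)=1-(1-y)e^{-\nu\bar a},\qquad W_{k-1}(y)=e_k+d_kW_k(y).$$
Then $W_k$ is affine with slope $D/\pi_k$, and $W_0(y)=V^*+Dy$.

*Small parameters.* Define
$$\varepsilon=\nu^2\,1000^{-n},\qquad\kappa_k=\varepsilon^{3(n+2-k)},\qquad\omega=\varepsilon^3\kappa_1,\qquad\Delta_k=\omega^{4n-k},$$
$$\gamma=\Delta_0,\qquad c_k=\varepsilon\kappa_k\Delta_k,\qquad\lambda_k=\varepsilon c_k .$$
All have polynomial bit length. They satisfy
$$\frac{\nu^2}{4H^2}\ge\varepsilon,\qquad\pi_{k-1}-\pi_k\ge\varepsilon,\qquad\lambda_k\ge\frac{\Delta_{k-1}}{\varepsilon},\qquad10n^2\Delta_n^2\le\varepsilon^2\gamma.\tag{A.2}$$

*Signals.* For each $k\in U$, create a signal of scale $\kappa_k$ with cap $C=1/\varepsilon$. For each $j\in U$, *level $j$* is $1+\Delta_j$ and has fee $c_j$. Note that
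$$Y_k\le\varepsilon^5,\qquad Y_k\le\varepsilon^2\kappa_j\quad\text{for }k<j.\tag{A.3}$$
From here on, indices of signals range over $U$, and empty maxima are $0$. Put
$$m_k(y)=E\max\Big\{y,\max_{j>k}Y_j\Big\},\qquad t_k=m_k(\kappa_k).$$
On $[0,\infty)$ the slope of $m_k$ is at least $2^{-n}$, because all later signals vanish with at least that probability.

*Perturbations.* Let $\Delta_k'=\Delta_k$ for $k\in U$. For $k\notin U$, let $\Delta_k'=t_k=0$. We change two gambles in each pair.

- The late gamble of $(k,0)$ gets prize $1+\gamma$.
- The early gamble of $(k,1)$ gets failure probability $d_k(1+\Delta_k')$. Its prize is set so that success probability times prize equals
$$e_k-d_k\Delta_k'W_k(t_k)-\gamma\pi_ne^{-\nu T}\nu a_k/\pi_{k-1}.$$

This completes the auxiliary problem.

### Step 4: The profit of an arbitrary policy

Deterministic policies suffice. Given the signals' values, such a policy determines the sequence of moves it makes while all gambles fail. We average over gamble outcomes first, so the events below refer to this sequence and depend only on the signals. Call a policy *regular* if its sequence of gambles is always regular.

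**Claim 3.** *Every policy can be replaced by a regular policy that earns at least as much. The first move is preserved unless it is to stop or to play a gamble that begins no regular sequence. In that case the original policy earns at most $V^*-\varepsilon+\varepsilon^2$.*

*Proof.* The perturbations, the fees and the fallback $v\le2\varepsilon^5$ together change the value of any sequence by at most $\varepsilon^2$. By Claim 2 and (A.2), an irregular sequence is worth at most $V^*-\varepsilon+\varepsilon^2$, while a regular one is worth at least $V^*-\varepsilon^2$. Follow the policy until it is about to make its sequence irregular, and then complete the sequence regularly. This improves the profit for every realization on which it changes anything. ■

Now fix a regular policy. Let $Y=\max_kY_k$ and $M_k=Y_k\mathbf 1\{Y_k=Y\}$. Positive ties have probability zero.

Suppose the policy reads signal $k$ at level $j$. Let $q_k\in[3/4,1]$ be the unperturbed probability that all gambles preceding the reading fail. Define
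$$J_k=D\Delta_kx_k(Y-t_k)+D\Delta_jM_k-c_jq_k .$$
If signal $k$ is never read, omit the last two terms. Also let
$$K_0=V^*+D\,EY+\gamma\pi_n\big(1-e^{-\nu T}(1+\nu T)\big).$$

**Claim 4.** *A regular policy earns at most*
$$K_0+\sum_{k\in U}EJ_k-\gamma\pi_ne^{-\nu T}E\,\psi\big(\nu(a\cdot x-T)\big)\tag{A.4}$$
*plus $\varepsilon^2\gamma$. It earns at least (A.4) minus $\varepsilon^2\gamma$ if it reads every signal and plays the late gambles with prize $1+\gamma$ before the other late gambles.*

*Proof.* Let $\pi_k'=\pi_k\prod_{j\le k}(1+\Delta_j'x_j)$, so that $1\le\pi_k'/\pi_k\le1+2\Delta_n$.

Box $(k,0)$ is played late exactly when $x_k=1$. The raised prizes therefore add at most $\gamma(1-e^{-\nu a\cdot x})$ to the value of the late gambles, with equality when they come first. In that order, telescoping against the recursion for $W_k$ gives the exact value with fallback $y$:
$$V^*+Dy+\sum_{k=1}^n\frac{\pi_{k-1}'}{\pi_{k-1}}\,x_k\Big[D\Delta_k'(y-t_k)-\gamma\pi_ne^{-\nu T}\nu a_k\Big]+\gamma\pi_n'\big(1-e^{-\nu a\cdot x}\big).\tag{A.5}$$
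Replacing perturbed survival probabilities by unperturbed ones, here and in the fees, causes an error of at most $(2n+4)\Delta_n^2$. The terms in $\gamma$ then combine through the identity
$$1-e^{-\nu a\cdot x}-e^{-\nu T}\nu\,a\cdot x=1-e^{-\nu T}(1+\nu T)-e^{-\nu T}\psi\big(\nu(a\cdot x-T)\big).$$

Let $\rho_k=\Delta_j$ if signal $k$ is read at level $j$, and $\rho_k=0$ if it is unread. The fallback is at most $\tilde Y=\max_k(1+\rho_k)Y_k$, with equality if all signals are read. The value of a sequence increases with its fallback, so we substitute $y=\tilde Y$. Inside the sum in (A.5), replacing $\tilde Y$ by $Y$ costs at most $2\Delta_n^2$.

In the term $Dy$, replace $\tilde Y$ by $Y+\sum_k\rho_kM_k$. These differ by at most $\Delta_n$, and only when two positive signals are within a factor $1+\Delta_n$ of each other. For $j<k$ and given $Y_j>0$, this confines $Y_k$ to an interval of length at most $2\Delta_n\varepsilon^2\kappa_k$, on which it has density at most $1/\kappa_k$. The expected error is thus at most $n^2\Delta_n^2$. By (A.2), all errors together are at most $\varepsilon^2\gamma$. ■

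Say that signal $k$ is read *on time* if exactly $k-1$ gambles precede the reading. Say that it *shows* $0$ if $Y_k=0$, and *shows* $1$ if $Y_k\ge2\kappa_k$. Each of these two events has probability at least $1/50$.

Let $\mathcal E_k$ be the event that the policy makes one of three mistakes:

- signal $k$ is not read on time;
- it is read at a level other than $k$;
- it shows a bit different from $x_k$.

Put $\mathcal E=\bigcup_k\mathcal E_k$, and define
$$G_k=m_k\Big(\max_{j\le k}Y_j\Big)-t_k,\qquad J_k^*=D\Delta_k\big(EG_k^++EM_k\big)-c_k\pi_{k-1}.$$
Here $G_k$ is the conditional expectation of $Y-t_k$ given the signals up to $k$. By (A.3), $G_k>0$ exactly when $Y_k>\kappa_k$.

**Claim 5.** *Every regular policy satisfies*
$$\sum_kEJ_k\le\sum_kJ_k^*-\gamma\Pr(\mathcal E).$$
*If it reads each signal $k$ on time at level $k$ and sets $x_k=\mathbf 1\{Y_k>\kappa_k\}$, then $EJ_k=J_k^*$ for all $k\in U$.*

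*Proof.* The second statement follows from the definitions. For the first, fix $k\in U$. Let $\mathcal F_k$ be the event that some signal $j>k$ is read before the $k$th gamble. Such a reading is not on time, so $\mathcal F_k\subseteq\bigcup_{j>k}\mathcal E_j$. We show that
$$EJ_k+\lambda_k\Pr(\mathcal E_k)\le J_k^*+4\Delta_k\Pr(\mathcal F_k).\tag{A.6}$$

If signal $k$ is read at a level $j>k$, then (A.3) and (A.2) give, for every realization,
$$D\Delta_jM_k-c_jq_k+\lambda_k\le\varepsilon c_j-\tfrac34c_j+\lambda_k\le-\Delta_k .$$
Hence $J_k+\lambda_k\mathbf 1_{\mathcal E_k}\le\bar J_k$, where
$$\bar J_k=D\Delta_kx_k(Y-t_k)+\begin{cases}D\Delta_jM_k-c_jq_k+\lambda_k\mathbf 1_{\mathcal E_k}&\text{if read before gamble }k\text{ at level }j\le k,\\-\Delta_k&\text{if read before gamble }k\text{ at level }j>k,\\D\Delta_kM_k+\lambda_k&\text{if not read before gamble }k.\end{cases}$$
The variable $\bar J_k$ depends only on the signals' values and on the moves up to and including gamble $k$. It satisfies $|\bar J_k|\le2\Delta_k$.

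Modify the policy as follows. When it is about to read a signal $j>k$ before gamble $k$, let it instead finish a regular sequence with no further readings. This changes $E\bar J_k$ by at most $4\Delta_k\Pr(\mathcal F_k)$. It remains to prove $E\bar J_k\le J_k^*$ for the modified policy.

Condition on all $Y_j$ with $j<k$. This determines whether signal $k$ is read before gamble $k$, and if so, when and at what level. The bit $x_k$ is a function of $Y_k$ if the signal is read by then, and is constant otherwise. In either case $E[x_k(Y-t_k)]=E[x_kG_k]$, where expectations are now conditional.

The slope bound on $m_k$ and (A.3) give $G_k\ge2^{-n}\kappa_k$ when the signal shows $1$, and $G_k\le-2^{-n-1}\kappa_k$ when it shows $0$. Also $M_k\ge2\kappa_k$ when it shows $1$ and all later signals vanish. With $\xi=2^{-n}\kappa_k/50$, we obtain
$$\min\{EG_k^+,\ EG_k^-,\ EM_k\}\ge\xi,\qquad D\Delta_k\xi/2\ge c_k+\lambda_k .$$
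We compare $E\bar J_k$ with the conditional benchmark $D\Delta_k(EG_k^++EM_k)-c_k\pi_{k-1}$, using $x_kG_k\le G_k^+$ throughout.

1. *Not read before gamble $k$.* Since $x_k$ is constant, $E[x_kG_k]\le EG_k^+-\xi$. The loss $D\Delta_k\xi$ covers $c_k+\lambda_k$.
2. *Read at a level $j>k$.* The term $-\Delta_k$ is below $-c_k$.
3. *Read at a level $j<k$.* The loss $D(\Delta_k-\Delta_j)EM_k\ge D\Delta_k\xi/2$ covers $c_k+\lambda_k$.
4. *Read at level $k$, too early.* The additional fee is at least $c_k(\pi_{k-2}-\pi_{k-1})\ge\lambda_k$.
5. *Read at level $k$, on time.* Here $\mathcal E_k$ occurs only if $x_k$ differs from a bit shown. On that event $D\Delta_k(G_k^+-x_kG_k)\ge D\Delta_k2^{-n-1}\kappa_k\ge\lambda_k$.

In every case $E\bar J_k$ is at most the benchmark. Removing the conditioning proves (A.6).

Now sum (A.6) over $k$, using $\Pr(\mathcal F_k)\le\sum_{j>k}\Pr(\mathcal E_j)$. The net penalty on $\Pr(\mathcal E_j)$ is at least $\lambda_j-4n\Delta_{j-1}$, which is at least $\gamma$ by (A.2). ■

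### Step 5: Completing the reduction

Let $K=K_0+\sum_kJ_k^*$, and note that $K\ge V^*-\varepsilon^2$.

*Suppose the firm wins the game.* Read each signal $k$ on time at level $k$ and set $x_k=\mathbf 1\{Y_k>\kappa_k\}$. Choose the other bits by a winning strategy, and order the late gambles as in Claim 4. Then $a\cdot x=T$ always. By Claims 4 and 5, the profit is at least $K-\varepsilon^2\gamma$.

*Suppose the adversary wins.* By Claims 4 and 5, a regular policy earns at most
$$K-\gamma\Pr(\mathcal E)-\frac{\gamma\nu^2}{6}\Pr(a\cdot x\ne T)+\varepsilon^2\gamma.\tag{A.7}$$
Fix a winning strategy for the adversary, defined on all histories. When signal $k$ is read on time, $x_1,\dots,x_{k-1}$ are already fixed and $Y_k$ is independent of the history. With conditional probability at least $1/50$, it shows the bit that the strategy prescribes.

Hence, with probability at least $50^{-n}$, every signal read on time shows the prescribed bit. On that event, either $\mathcal E$ occurs or the play follows the adversary's strategy, in which case $a\cdot x\ne T$. Since $\nu^250^{-n}/6\ge5\varepsilon$, the bound (A.7) is at most $K-4\varepsilon\gamma$. Claim 3 extends this to all policies.

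*Computability.* Let $F_j$ be the distribution function of $Y_j$. The construction and $K$ involve exponentials and the following integrals:
$$EY=\int_0^1\Big(1-\prod_jF_j\Big)dy,\qquad t_k=\kappa_k+\int_{\kappa_k}^1\Big(1-\prod_{j>k}F_j\Big)dy,$$
$$EG_k^+=\int_{\kappa_k}^1(1-F_k)\prod_{j>k}F_j\,dy,\qquad EM_k=\int y\prod_{j\ne k}F_j(y)\,dF_k(y).$$
All can be computed to polynomially many bits in polynomial time.

Apply Claim 1 with $\theta=\varepsilon^2\gamma$. Its hypotheses hold. Since $N\le3n$ and $C=1/\varepsilon$, its error is at most $2\varepsilon^2\gamma$. The resulting normal instance has
$$V^{\rm dyn}\ge K-\varepsilon\gamma\ \text{ if the firm wins},\qquad V^{\rm dyn}\le K-3\varepsilon\gamma\ \text{ otherwise}.$$
Choosing rationals $\beta<\alpha$ between these two numbers proves (i).

For (ii), take a closed quantified formula $\mathsf F$ and form
$$\exists y_0\,\big[(y_0\wedge\mathsf F)\vee(\neg y_0\wedge\neg\mathsf F)\big].$$
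Rename the variables of the two copies apart. Convert the result to prenex 3-CNF, keeping $y_0$ first and placing auxiliary existential variables last. In the associated game the firm moves first. Its unique winning value of $x_1$ is the truth value of $\mathsf F$.

Starting with the corresponding early gamble earns at least $K-\varepsilon^2\gamma$ in the auxiliary problem. Every other first move earns at most $K-4\varepsilon\gamma$:

- After the other early gamble of the first pair, the adversary has a winning strategy, and the argument above applies.
- A signal read first is not on time, because $1\notin U$. Then $\Pr(\mathcal E)=1$ in (A.7).
- Stopping and all remaining gambles are covered by Claim 3.

By Claim 1, the normal instance has a unique optimal first evaluation, and every other first move loses at least $\theta/4$. That evaluation is one of two known candidates, and it reveals the truth value of $\mathsf F$.

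Finally, restrict each gamble prototype to its two designated fidelities and each signal $k$ to level $k$. The winning policy remains available, and the upper bounds remain valid. Claim 1(a) transfers both to the restricted normal instance. ■

## Proof of Theorem 2

For a fixed plan $(\tau_i)$, the optimal profit is
$$E\max\Big\{0,\ \max_i\min\{X_i(\tau_i),R_i(\tau_i)\}\Big\}$$
(Weitzman, 1979; in this form, Kleinberg et al., 2016). Bisection finds rational numbers that are exact reservation prices for fees within $2^{-\ell}$ of the given ones. By stability, using them changes the profit by at most $2N2^{-\ell}$. The expectation is then a one-dimensional integral of the kind discussed after Proposition 1. A plan can thus be evaluated to any given precision in polynomial time, and Planned Fidelity is in NP.

For hardness we reduce from exact cover by 3-sets, which is NP-complete (Garey and Johnson, 1979). There are $3q$ elements and $f\ge q$ triples. Build a ladder with these rungs:

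- one for each element, with target $1$;
- one for each triple, with target $3$;
- a spare rung, with target $3f-3q$.

For each triple, create three boxes of weight $1$, one per element of the triple. Each is permitted on the triple's rung and on that element's rung. Also create a box of weight $3$, permitted on the triple's rung and on the spare rung. Weights and targets both total $6f$.

A triple's rung meets its target in exactly two ways. It can hold the three light boxes, in which case the triple is unused. Or it can hold the heavy box, in which case the light boxes go to the triple's elements. Hence a regular sequence exists exactly when there is an exact cover.

There are no signals, so an auxiliary policy is just a sequence of gambles, and it uses one predetermined gamble per box. By Claim 2, the optimum is $V^*$ if a cover exists, and at most $V^*-\nu^2/(4H^2)$ otherwise.

Apply Claim 1 with $\theta=\nu^2/(100NH^2)$. There is no truncation error. If a cover exists, apply part (a) to the gambles of a regular sequence. We obtain
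$$V^{\rm dyn}\ge V^{\rm plan}\ge V^*-\theta\quad\text{if a cover exists},$$
$$V^{\rm plan}\le V^{\rm dyn}\le V^*-\frac{\nu^2}{4H^2}+\theta\quad\text{otherwise}.$$
This proves NP-hardness.

Both profits are at most $H+1$, and $H$ and $1/\nu$ are $O(f)$. A relative accuracy of order $f^{-5}$ therefore separates the two cases, so a fully polynomial approximation scheme would imply P = NP. The same bounds hold when each prototype is restricted to its two designated fidelities. ■

## Proof of Proposition 2

Given an input to Dynamic Fidelity, choose $\ell$ with $2^{-\ell}\le(\alpha-\beta)/4$. Guess an $m$-compact policy of the assumed size, treating any illegal output as stopping without a launch.

Its terminal histories are strings of polynomial length. Running the circuit checks whether a given string is such a history. The history's contribution to expected profit is expressed through the fees, products of normal interval probabilities, and at most one partial first moment. It can be computed to any polynomial number of bits in polynomial time. A #P oracle therefore computes the sum of these contributions to within $(\alpha-\beta)/4$.

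Accept if the result is at least $(\alpha+\beta)/2$. If $V^{\rm dyn}\ge\alpha$, some guess is accepted. If $V^{\rm dyn}\le\beta$, none is. By Theorem 1, $\mathrm{PSPACE}\subseteq\mathrm{NP}^{\#\mathrm P}$. The reverse inclusion always holds. ■
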